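\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ox}{\overline{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{Why Does DP-SGD Tolerate High-Dimensional Noise?\\
A Short Proof under Restricted Lipschitz Continuity}
\author{Claude}
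\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private stochastic gradient descent (DP-SGD) adds noise in every direction, yet its error need not grow with the dimension.
Li et al.\ (2022) proved this for convex losses under a condition they called restricted Lipschitz continuity.
Their proof uses a regularizer to control the iterates in each of logarithmically many subspaces.
We give a short proof of their empirical and population risk bounds, with the same algorithm, assumptions and parameters.
We subtract from each iterate the noise that has accumulated outside the leading subspace.
What remains obeys the usual one-step inequality for SGD, and what was subtracted is an explicit Gaussian vector whose cost is bounded by Cauchy--Schwarz.
The argument also shows that the regularizer can be dropped, and that the number of steps can then be taken independent of the dimension.
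\end{abstract}

\section{Introduction}

Models with hundreds of millions of parameters can be fine-tuned under differential privacy with a modest loss of accuracy~\cite{LTLH22}.
Worst-case theory does not predict this.
Consider convex \emph{empirical risk minimization} (ERM), in which a dataset $\cD=(z_1,\dots,z_n)$ defines the objective
\[
F(x;\cD)=\frac1n\sum_{j=1}^n f(x;z_j),\qquad x\in\R^d .
\]
For Lipschitz losses on a bounded domain, the best error that a private algorithm can guarantee scales as $\sqrt d/(\epsilon n)$, until it becomes trivial~\cite{BST14}.

Li, Liu, Hashimoto, Inan, Kulkarni, Lee and Thakurta~\cite{LLH22} offered an explanation.
They showed that for unconstrained problems, the error of DP-SGD is governed by how well subspaces of increasing dimension approximate the gradients.
If the approximation improves fast enough, $d$ drops out of the bound.
Much of their proof is spent on bounding how far the iterates travel in each of these subspaces, which leads us to ask:
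\begin{quote}
\centering
\emph{Can the same bounds be proved without following the iterates subspace by subspace?}
\end{quote}
They can, because it suffices to decompose the injected noise, whose distribution is known exactly.
This paper makes three contributions.
\begin{itemize}
\item[(1)] We derive the empirical risk bound of~\cite{LLH22} from a single lemma, whose proof consists of one telescoping sum and one Gaussian second moment.
\item[(2)] We obtain their population risk bound from the same lemma and a standard stability argument, which we include in full. The only results we import concern the privacy of the Gaussian mechanism.
\item[(3)] With no additional work, we find that both bounds hold, in a slightly sharper form, for unregularized DP-SGD run for $\Theta(n^2)$ steps.
\end{itemize}

\section{Preliminaries}

This section fixes the problems and the algorithm, both of which are those of~\cite{LLH22}.

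\paragraph{Notation \& Terminology.}
Throughout, $\|\cdot\|$ is the Euclidean norm, $[n]=\{1,\dots,n\}$, and projections are orthogonal.
The symbol $\lesssim$ hides an absolute constant, and $\lesssim_c$ hides a constant that depends only on $c$.
We fix a measurable choice of subgradient $\nabla f(x;z)$ and put $\nabla F(x;\cD)=\frac1n\sum_j\nabla f(x;z_j)$, which is a subgradient of $F(\cdot;\cD)$ at $x$.
We omit $\cD$ when it is fixed.

\subsection{Private Empirical Risk Minimization and Stochastic Convex Optimization}

\begin{definition}[Differential Privacy~\cite{DR14}]
An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if
$\Pr[\mathcal M(\cD)\in O]\le e^\epsilon\Pr[\mathcal M(\cD')\in O]+\delta$
for every event $O$, whenever $\cD'$ is obtained from $\cD$ by replacing one example.
\end{definition}

In private ERM, the output $\ox$ is judged by its \emph{excess empirical loss} $\E F(\ox;\cD)-\min_xF(x;\cD)$.
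In private stochastic convex optimization, the examples are drawn independently from a distribution $\cP$.
The output is then judged by its \emph{excess population loss} $\E F(\ox;\cP)-\min_xF(x;\cP)$, where $F(x;\cP)=\E_{z\sim\cP}f(x;z)$.
We always take $\epsilon\in(0,10]$ and $\delta\in(0,\frac12]$, and we abbreviate
\[
\rho=\frac{\sqrt{\log(1/\delta)}}{\epsilon n}.
\]

\subsection{Differentially Private Stochastic Gradient Descent}

Algorithm~\ref{alg} is DP-SGD~\cite{SCS13,ACG16} on $\R^d$, with an $\ell_2$ regularizer of weight $\alpha\ge0$.

\begin{algorithm}[ht]
\caption{DP-SGD for $G_0$-Lipschitz losses}\label{alg}
\textbf{Input:} dataset $\cD$, starting point $x_0$, parameters $T,\sigma,\eta,\alpha$.\\
\For{$t=0,\dots,T-1$}{
Draw $j_t\sim\mathrm{Uniform}([n])$ and $\zeta_t\sim\cN(0,\sigma^2I_d)$ independently.\\
$x_{t+1}=x_t-\eta\big(\nabla f(x_t;z_{j_t})+\alpha(x_t-x_0)+G_0\zeta_t\big)$
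}
\textbf{Return:} $\ox=\frac1T\sum_{t=1}^Tx_t$.
\end{algorithm}

Its privacy is a general fact about the subsampled Gaussian mechanism and does not involve restricted Lipschitz continuity.
Like~\cite{LLH22}, we quote it from Kulkarni, Lee and Liu.

\begin{lemma}[{\cite[Theorem 3.1]{KLL21}}, batch size one]\label{lem:privacy}
There are absolute constants $a,b>0$ such that, for convex $G_0$-Lipschitz losses, Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP if $n\ge10$, $\epsilon<aT/n^2$ and $\sigma\ge b\rho\sqrt T$.
\end{lemma}

After increasing $b$ to at least $100$, we may drop the condition $n\ge10$.\footnote{Given the indices $j_t$, the algorithm adaptively composes $T$ Gaussian mechanisms of sensitivity $2G_0$ and noise scale $G_0\sigma$.
Such a composition is $(\xi+2\sqrt{\xi\log(1/\delta)},\delta)$-DP with $\xi=2T/\sigma^2$~\cite{BS16}.
If $n<10$ and $b\ge100$, then $\xi\le\epsilon^2/(50\log(1/\delta))$, so the first parameter is at most $\epsilon$.}

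\subsection{Where the Dimension Enters}

The textbook analysis of SGD tracks $\E\|x_t-u\|^2$ for a comparison point $u$.
At each step it pays for the second moment of the noisy gradient, which can be as large as $G_0^2(1+d\sigma^2)$.
If all gradients lie in a subspace of dimension $k$, noise orthogonal to that subspace does not affect the loss, and $d$ can be replaced by $k$~\cite{SSTT21}.
The theorems below allow the gradients to be merely close to such subspaces.

\section{Dimension-Independence via Noise Subtraction}

We first recall the condition introduced by Li et al., and then state and prove their two theorems.

\begin{definition}[Restricted Lipschitz Continuity~\cite{LLH22}]
A convex function $h:\R^d\to\R$ has \emph{restricted Lipschitz coefficients} $G_0,\dots,G_d$ if, for each $m$, some projection $P_m$ of rank $m$ satisfies $\|(I-P_m)g\|\le G_m$ for every subgradient $g$ of $h$ at every point.
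\end{definition}

\begin{assumption}\label{assm}
Every loss $f(\cdot;z)$ is convex and $G_0$-Lipschitz on $\R^d$, and $F(\cdot;\cD)$ has restricted Lipschitz coefficients $G_0\ge G_1\ge\dots\ge G_d=0$.
\end{assumption}

The conventions on $G_0$ and $G_d$ follow~\cite{LLH22}.
The projections may depend on $\cD$, and their ranges need not be nested.
For $k\in[d]$, let $S=\lfloor\log_2(d/k)\rfloor+1$ and
\[
A_k=\sum_{s=1}^S2^{s/2}G_{2^{s-1}k},
\qquad
B_k=\sqrt{\sum_{s=1}^Ss^22^sG_{2^{s-1}k}^2}.
\]
The theorems are stated in terms of $B_k$, whereas our proof produces $A_k$.
Cauchy--Schwarz and $\sum_ss^{-2}\le2$ give $A_k\le\sqrt2\,B_k$.

Both theorems use $T=\Theta(n^2+d\log^2d)$ and $\sigma=\Theta(\rho\sqrt T)$, with sufficiently large constants as in~\cite{LLH22}.
To be precise, we fix absolute constants $c_1>\max\{1,10/a\}$ and $c_2\ge b\ge100$, and allow any $T$ and $\sigma$ with
\begin{equation}\label{eq:params}
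T\ge c_1\big(n^2+d\log_2^2(2d)\big),\qquad \sigma=c_2\,\rho\sqrt T .
\end{equation}

\subsection{Bounds for Excess Empirical Loss}

\begin{theorem}[Excess Empirical Loss~\cite{LLH22}]\label{thm:erm}
Suppose that Assumption~\ref{assm} holds and that $F(\cdot;\cD)$ has a minimizer within distance $D$ of $x_0$.
Fix $k\in[d]$, take $T,\sigma$ as in~\eqref{eq:params}, and set $\eta=D/(G_0\sqrt{Tk\sigma^2})$ and $\alpha=B_k/D$.
Then Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP and
\begin{equation}\label{eq:erm}
\E F(\ox;\cD)-\min_xF(x;\cD)\lesssim\frac{G_0D\sqrt{k\log(1/\delta)}}{\epsilon n}+DB_k .
\end{equation}
Suppose further that $n\ge\epsilon^{-1}\sqrt{\log(1/\delta)}$ and that $G_m\le G_0m^{-c}$ for all $m\in[d]$, where $c>1/2$.
Then a suitable $k$ gives
\begin{equation}\label{eq:decay}
\E F(\ox;\cD)-\min_xF(x;\cD)\lesssim_c G_0D\bigg(\frac{\sqrt{\log(1/\delta)}}{\epsilon n}\bigg)^{2c/(1+2c)}.
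\end{equation}
\end{theorem}

\subsection{Bounds for Excess Population Loss}

\begin{theorem}[Excess Population Loss~\cite{LLH22}]\label{thm:sco}
Suppose that Assumption~\ref{assm} holds for almost every $\cD\sim\cP^n$ and that $F(\cdot;\cP)$ has a minimizer within distance $D$ of $x_0$.
Fix $k\in[d]$, take $T,\sigma$ as in~\eqref{eq:params}, and set $\eta=D/(G_0\sqrt{T(T/n+k\sigma^2)})$ and $\alpha=B_k/D$.
Then Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP and
\begin{equation}\label{eq:sco}
\E F(\ox;\cP)-\min_xF(x;\cP)\lesssim\frac{G_0D}{\sqrt n}+\frac{G_0D\sqrt{k\log(1/\delta)}}{\epsilon n}+DB_k .
\end{equation}
Under the further hypotheses of Theorem~\ref{thm:erm}, a suitable $k$ gives
\[
\E F(\ox;\cP)-\min_xF(x;\cP)\lesssim_c\frac{G_0D}{\sqrt n}+G_0D\bigg(\frac{\sqrt{\log(1/\delta)}}{\epsilon n}\bigg)^{2c/(1+2c)}.
\]
\end{theorem}

\begin{remark}\label{rem:unreg}
The proofs use the term $d\log_2^2(2d)$ in~\eqref{eq:params} only to check that $\alpha\eta\le\frac12$, and they never use $\alpha>0$.
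They therefore show that both theorems also hold for $\alpha=0$ and any $T\ge c_1n^2$, with $A_k$ in place of $B_k$.
\end{remark}

\begin{remark}
The quantity $A_k$ can be much smaller than $B_k$.
Let $G_m=G_0m^{-1/2}(\log_2(2m))^{-p}$ for $1\le m<d$, where $1<p\le3/2$.
For fixed $k$ and $d\to\infty$, the sum $A_k$ stays bounded while $B_k$ diverges.
\end{remark}

\subsection{Overview of Proof Techniques}

By convexity, the task is to bound $\ip{\nabla F(x_t)}{x_t-u}$ on average.
Li et al.\ split this inner product over $S+1$ orthogonal subspaces and run a mirror descent analysis in the first one.
For each of the others, they bound the projected iterate through a second recursion, which contracts because of the regularizer.
They then combine the pieces by Young's inequality with weights $\alpha s^{-2}2^{-s}$.

We instead let $w_t$ be the noise accumulated orthogonally to $\range(P_k)$, and write
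\begin{equation}\label{eq:split}
F(x_t)-F(u)\le\ip{\nabla F(x_t)}{x_t-w_t-u}+\ip{\nabla F(x_t)}{w_t}.
\end{equation}
The update of $x_t-w_t$ contains only $k$ dimensions of fresh noise, so the textbook analysis bounds the first term.
In the second term, $w_t$ is Gaussian, and the step size alone keeps its standard deviation at most $D/\sqrt k$ in every direction.
A dyadic decomposition, borrowed from~\cite{LLH22}, bounds this term in one line.
The second recursion and the weights are no longer needed.

Subtracting noise to form an auxiliary sequence is a known device~\cite{MPP17,KMC23}.
What matters here is to subtract only the part outside $\range(P_k)$.
Subtracting all of it would add a term of order $G_0D$ to our bound on $\E\ip{\nabla F(x_t)}{w_t}$.

\subsection{Proof of Theorem~\ref{thm:erm}}

The following lemma serves both theorems.

\begin{lemma}\label{lem:main}
Fix a dataset satisfying Assumption~\ref{assm}, and let $k\in[d]$.
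Suppose that $\sigma\ge1$, that $\eta=D/(G_0Tr)$ for some $r\ge\sigma\sqrt{k/T}$, and that $0\le\alpha\eta\le\frac12$.
Then every $u$ with $\|u-x_0\|\le D$ satisfies
\[
\frac1T\sum_{t=0}^{T}\E[F(x_t)-F(u)]\le5G_0Dr+\alpha D^2+2DA_k .
\]
\end{lemma}

\begin{proof}
Translate so that $x_0=0$, put $\beta=\alpha\eta$, and continue the iteration for one more step to define $x_{T+1}$.
Let $w_0=0$ and
\[
w_{t+1}=(1-\beta)w_t-\eta G_0(I-P_k)\zeta_t,\qquad
e_t=x_t-w_t-u,\qquad
h_t=\nabla f(x_t;z_{j_t})+G_0P_k\zeta_t .
\]
We bound the two terms of~\eqref{eq:split} for $0\le t\le T$.

\medskip\noindent\textbf{Bounding $\ip{\nabla F(x_t)}{e_t}$:}
Subtracting the update of $w_t$ from that of $x_t$ gives
\[
e_{t+1}=(1-\beta)\Big(e_t-\frac{\eta}{1-\beta}h_t\Big)+\beta(-u).
\]
Since $\|\cdot\|^2$ is convex and $0\le\beta\le\frac12$,
\[
\|e_{t+1}\|^2\le\|e_t\|^2-2\eta\ip{h_t}{e_t}+2\eta^2\|h_t\|^2+\alpha\eta D^2 .
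\]
The draws before step $t$ determine $x_t$ and $e_t$.
Given these draws, $h_t$ has mean $\nabla F(x_t)$ and second moment at most $G_0^2(1+k\sigma^2)\le2G_0^2Tr^2=2G_0Dr/\eta$.
Hence
\begin{equation}\label{eq:first}
\E\ip{\nabla F(x_t)}{e_t}\le\frac{\E\|e_t\|^2-\E\|e_{t+1}\|^2}{2\eta}+2G_0Dr+\frac{\alpha D^2}{2}.
\end{equation}

\medskip\noindent\textbf{Bounding $\ip{\nabla F(x_t)}{w_t}$:}
As a sum of independent Gaussians, $w_t\sim\cN(0,\tau_t^2(I-P_k))$, where
\[
\tau_t^2=\eta^2G_0^2\sigma^2\sum_{i=0}^{t-1}(1-\beta)^{2i}\le\eta^2G_0^2\sigma^2T\le D^2/k .
\]
Let $V_s=\sum_{i=0}^s\range(P_{2^ik})$ for $0\le s<S$, and let $V_S=\R^d$.
For $s\in[S]$, let $Q_s$ project onto $V_s\cap V_{s-1}^\perp$, so that $\sum_{s=1}^SQ_s=I-P_k$.
We have $\rank Q_s=\dim V_s-\dim V_{s-1}\le2^sk$, where for $s=S$ we use $d<2^Sk$.
Also $Q_sP_{2^{s-1}k}=0$, so $\|Q_s\nabla F(x)\|\le G_{2^{s-1}k}$ at every point $x$.
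Thus, whatever the dependence between $x_t$ and $w_t$,
\begin{equation}\label{eq:second}
\E\ip{\nabla F(x_t)}{w_t}
\le\sum_{s=1}^SG_{2^{s-1}k}\,\E\|Q_sw_t\|
\le\sum_{s=1}^SG_{2^{s-1}k}\,\tau_t\sqrt{2^sk}
\le DA_k .
\end{equation}

Insert~\eqref{eq:first} and~\eqref{eq:second} into~\eqref{eq:split}, sum over $t=0,\dots,T$, and divide by $T$.
The telescoping part contributes at most $\|e_0\|^2/(2\eta T)\le G_0Dr/2$, and the other terms are multiplied by $(T+1)/T\le2$.
\end{proof}

It remains to substitute the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Lemma~\ref{lem:privacy} gives privacy.
Since $c_2\ge100$, $\epsilon\le10$ and $\delta\le\frac12$, we have $\sigma\ge2\sqrt T/n\ge1$.
Put $L=\log_2(2d)$.
Then $B_k^2\le G_0^2S^22^{S+1}\le4G_0^2dL^2$ and $T\ge n^2+dL^2\ge2n\sqrt d\,L$, so
\[
\alpha\eta\le\frac{2\sqrt d\,L}{\sigma\sqrt T}\le\frac{n\sqrt d\,L}{T}\le\frac12 .
\]
Apply Lemma~\ref{lem:main} with $r=\sigma\sqrt{k/T}=c_2\rho\sqrt k$ and with $u$ the given minimizer.
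The term $t=0$ is nonnegative and can be dropped.
Convexity of $F$ and $A_k\le\sqrt2B_k$ then give
\[
\E F(\ox)-F(u)\le5c_2G_0D\rho\sqrt k+4DB_k,
\]
which is~\eqref{eq:erm}.

Under the further hypotheses, $\rho\le1$ and
$B_k^2\le G_0^2k^{-2c}\sum_{s\ge1}s^22^{s-2c(s-1)}\lesssim_cG_0^2k^{-2c}$.
Choose $k=\min\{d,\lceil\rho^{-2/(1+2c)}\rceil\}$, so that $\rho\sqrt k\le\sqrt2\,\rho^{2c/(1+2c)}$.
If $k<d$ then $k^{-c}\le\rho^{2c/(1+2c)}$, and if $k=d$ then $B_k=0$.
In both cases~\eqref{eq:decay} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sco}}

As in~\cite{LLH22}, we pass to the population loss by stability~\cite{BE02}.
The stability estimate is a second-moment form of the argument of Bassily, Feldman, Guzm\'an and Talwar~\cite{BFGT20}.

\begin{proof}[Proof of Theorem~\ref{thm:sco}]
Only the step size differs from Theorem~\ref{thm:erm}, and it is smaller.
So privacy, $\sigma\ge1$ and $\alpha\eta\le\frac12$ still hold.
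For each dataset, apply Lemma~\ref{lem:main} with $r=\sqrt{1/n+k\sigma^2/T}$ and with $u$ the given population minimizer, and then average over $\cD$.
The term $t=0$ becomes $F(x_0;\cP)-F(u;\cP)\ge0$ and can again be dropped, so
\begin{equation}\label{eq:opt}
\E F(\ox;\cD)-F(u;\cP)\le5G_0D\big(n^{-1/2}+c_2\rho\sqrt k\big)+4DB_k .
\end{equation}

Now replace $z_1$ by an independent sample and rerun the algorithm with the same $j_t$ and $\zeta_t$, obtaining iterates $x_t'$ and output $\ox'$.
Then $\ox'$ has the law of $\ox$ and is independent of $z_1$.
By symmetry among the examples,
\begin{equation}\label{eq:gen}
\E[F(\ox;\cP)-F(\ox;\cD)]=\E[f(\ox';z_1)-f(\ox;z_1)]\le G_0\,\E\|\ox-\ox'\|\le G_0M,
\end{equation}
where $\Delta_t=x_t-x_t'$ and $M^2=\max_{t\le T}\E\|\Delta_t\|^2$.

We have $\Delta_0=0$ and $\Delta_{t+1}=(1-\alpha\eta)\Delta_t-\eta v_t$, where $v_t$ is the difference of the two sampled subgradients and $\|v_t\|\le2G_0$.
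Subgradients of a convex function are monotone, so $\ip{v_t}{\Delta_t}\ge0$ unless $j_t=1$.
That event has probability $1/n$ and is independent of $\Delta_t$.
Hence, for $t<T$,
\[
\E\|\Delta_{t+1}\|^2\le\E\|\Delta_t\|^2+\frac{4\eta G_0M}{n}+4\eta^2G_0^2 .
\]
Summing gives $M^2\le4\eta G_0TM/n+4\eta^2G_0^2T$.
Since $T\ge n^2$ and $r\ge n^{-1/2}$, it follows that
\[
M\le\frac{4\eta G_0T}{n}+2\eta G_0\sqrt T\le\frac{6\eta G_0T}{n}=\frac{6D}{nr}\le\frac{6D}{\sqrt n}.
\]
Adding~\eqref{eq:opt} and~\eqref{eq:gen} proves~\eqref{eq:sco}.
The last claim follows by choosing $k$ as in Theorem~\ref{thm:erm}.
\end{proof}

\section{Related Work}

Dimension-independent bounds for private learning of generalized linear models were proved by Jain and Thakurta~\cite{JT14}.
Song et al.~\cite{SSTT21} showed that private gradient descent adapts to the rank of the gradients, which corresponds to the case in which the second term of~\eqref{eq:split} vanishes.
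Restricted Lipschitz continuity, Theorems~\ref{thm:erm} and~\ref{thm:sco}, and the use of dyadic subspaces are due to Li et al.~\cite{LLH22}, whose proof is the only earlier one we know.
Lee, Liu and Lu~\cite{LLL} work under a per-example version of the same condition.
They analyze a different algorithm, the regularized exponential mechanism, and their rank-dependent bound assumes $G_k\le G_0/(n\epsilon\sqrt d)$.
Ma, Marinov and Zhang~\cite{MMZ22} obtain dimension-independent bounds for certain smooth losses.

The sequence $x_t-w_t$ is an instance of perturbed iterate analysis~\cite{MPP17}.
The closest arguments in private optimization concern noise that is correlated across steps.
Denisov et al.~\cite{DMR22} bound the regret for Lipschitz losses in terms of the Euclidean size of all the accumulated noise.
For smooth losses, Koloskova et al.~\cite{KMC23} combine the perturbed iterate analysis with the textbook one by periodically restarting the auxiliary sequence.
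We combine the same two analyses, but divide the noise between them by direction rather than by time.

Inequality~\eqref{eq:second} is a standard kind of Gaussian width estimate, applied to the set of vectors $(I-P_k)\nabla F(x)$.
Talwar, Thakurta and Zhang~\cite{TTZ14} earlier used the Gaussian width of the constraint set to analyze private ERM.

\section{Conclusion}

The bounds of Li et al.\ follow from the ordinary analysis of SGD once the noise outside a leading subspace is set aside.
That noise may have a large norm, but it enters the analysis only through inner products with gradients, and restricted Lipschitz continuity bounds those directly.
In particular, dimension-independence requires neither a regularizer nor a number of steps that grows with $d$.
We have not addressed whether the resulting rates are minimax optimal, a question raised in~\cite{LLH22}.

\end{document}
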